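# SMOOTHING SPLINE DENSITY ESTIMATION ON THE TORUS: THE VANISHING PENALTY

Claude

*Autonomous unpublished manuscript*

This article asks what becomes of the semiparametric density estimator of Gu and Qiu (1993), which has a knot at every observation, when its penalty is taken away. We treat periodic thin plate splines of any order $m$ in any dimension $d<2m$, with the side condition placed on the sample, and assume of the true log density only that it is bounded. The estimator does not degenerate. It exists at $\lambda=0$, and its symmetrized Kullback–Leibler loss is bounded in probability uniformly over all $\lambda\ge0$. When $n\lambda^{d/2m}\to0$, both Kullback–Leibler distances converge to finite positive constants that do not depend on the true density. In the same range, the loss of the exact penalized likelihood estimator tends to infinity. An example shows that some restriction on the side condition is necessary.

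*Key words and phrases.* Density estimation, overfitting, penalized likelihood, Poisson process, semiparametric approximation, thin plate splines.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f_0=e^{g_0}$ on a domain $\mathscr X$. An unrestricted likelihood is driven to infinity by spikes at the observations. The remedy of Good and Gaskins (1971) is a roughness penalty $J$. In the form developed by Leonard (1978), Silverman (1982) and Gu and Qiu (1993), one minimizes

$$-\frac1n\sum_{i=1}^n g(X_i)+\log\int e^g+\frac\lambda2J(g)\tag{1.1}$$

over a reproducing kernel Hilbert space. The minimizer $\hat g$, called the ideal estimator, has no finite expression. Gu and Qiu therefore introduced the minimizer $\hat g_n$ over the space $\mathscr H_n$ spanned by the null space of $J$ and the kernel sections $R_J(X_i,\cdot)$. Under regularity conditions they obtained the rate $n^{-1}\lambda^{-1/r}+\lambda$ for both estimators, where $r$ is the growth exponent of the eigenvalues of $J$. They required $n\lambda^{1/r}\to\infty$ for $\hat g$ and $n\lambda^{2/r}\to\infty$ for $\hat g_n$.

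Does $\hat g_n$ need the penalty to keep the spikes away? It has a parameter for each observation, and its basis functions are centered at the observations, so one might expect it to degenerate as $\hat g$ does. We show that it does not.

Our setting is that of periodic thin plate splines, for which $r=2m/d$. The side condition is placed on the sample, and $g_0$ is bounded but need not be smooth. For log densities write $\mathrm{KL}(g,g')=\int e^g(g-g')$ and $\mathrm{SKL}(g,g')=\mathrm{KL}(g,g')+\mathrm{KL}(g',g)$. We prove that

$$\sup_{\lambda\ge0}\mathrm{SKL}(g_0,\hat g_n)=O_p(1).\tag{1.2}$$

Thus no rule for choosing $\lambda$, however poor, makes the loss diverge. If $n\lambda^{1/r}\to0$, and in particular if $\lambda=0$, then in probability

$$\mathrm{KL}(g_0,\hat g_n)\to\kappa,\qquad \mathrm{KL}(\hat g_n,g_0)\to\kappa',\tag{1.3}$$

where $\kappa,\kappa'\in(0,\infty)$ depend only on $m$ and $d$. For positive $\lambda$ in the same range, with probability tending to one,

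$$\mathrm{SKL}(g_0,\hat g)\ge\log(n^{-1}\lambda^{-1/r})-C\to\infty.\tag{1.4}$$

So the approximation, introduced for the sake of computation, is itself a regularization.

We know of no earlier bound on the loss of $\hat g_n$ in this range. The later theory in Gu and Wang (2003) and Gu (2013) keeps $n\lambda^{2/r}\to\infty$. The unpenalized logsplines of Stone (1990) and Barron and Sheu (1991) have deterministic knots, $o(n^{1/2})$ in number. Hou, Zhao, Li and van der Laan (2026) put a knot at every observation but constrain the total variation.

Limits like (1.3) are known for histograms built on spacings or Voronoi cells; see Darling (1953) and Jiménez and Yukich (2002). Those estimates are explicit local functions of the sample, whereas $\hat g_n$ solves $n$ coupled nonlinear equations. In regression, kernel interpolation is known to be inconsistent in fixed dimension [Rakhlin and Zhai (2019), Buchholz (2022)]. Mallinar et al. (2022) call a finite positive limiting excess risk *tempered overfitting*, and (1.3) establishes this behavior for a maximum likelihood density estimator.

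Section 2 defines the estimators and settles existence. Section 3 collects facts on interpolation at random points. Section 4 contains the main step, a bound on $\hat g_n$ near a point in terms of the arrangement of the sample around it. It replaces the usual quadratic approximation, which is unavailable because the error is not small. Sections 5, 6 and 7 prove (1.2), (1.3) and (1.4).

## 2. The estimators and their existence

Let $\mathscr X=\mathbb R^d/\mathbb Z^d$, let $m$ be an integer with $2m>d$, and put $r=2m/d$. The penalty is $J(g)=\int|\nabla^mg|^2$, where $\nabla^mg$ is the array of all derivatives of order $m$. We write $J(g,v)$ for its bilinear form and $J_A$ for its restriction to a set $A$. Since $m-d/2\ge1/2$, functions in the Sobolev space $H^m$ are Hölder continuous with exponent $1/4$.

A side condition $\int g\,d\nu=0$, with $\nu$ a probability measure, turns $H^m(\mathscr X)$ into a Hilbert space with square norm $J$ and reproducing kernel $R_J$. Here $\mathscr H_n=\operatorname{span}\{R_J(X_i,\cdot)\}$. By the reproducing property, $g\in\mathscr H_n\oplus\{1\}$ if and only if, for some $c_i$,

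$$J(g,v)=\sum_ic_i\Big\{v(X_i)-\int v\,d\nu\Big\}\quad\text{for all }v\in H^m.\tag{2.1}$$

Consider the space of splines with knots at the sample,

$$S_n=\{g\in H^m:\ J(g,w)=0\text{ whenever }w(X_1)=\dots=w(X_n)=0\}.$$

It consists of the solutions of (2.1) with $\sum c_i=0$. Hence $S_n\subseteq\mathscr H_n\oplus\{1\}$ for every $\nu$, with equality under the following assumption.

**ASSUMPTION A.1.** The measure $\nu$ is carried by the sample.

This holds for the side condition $\sum_ig(X_i)=0$, which amounts to using the sample as the normalizing mesh in Example 2.2 of Gu and Qiu (1993). All such $\nu$ give the same density estimate.

**ASSUMPTION A.2.** The function $g_0$ is bounded.

The next result is an instance of the usual existence criterion for exponential families; see Barndorff-Nielsen (1978).

**THEOREM 2.1.** *Under A.1, for every sample and every $\lambda\ge0$, (1.1) has a unique minimizer in $\mathscr H_n$.*

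PROOF. Let $\mathscr L$ denote (1.1) with $\lambda=0$. It is strictly convex on $\mathscr H_n$ by Hölder's inequality. As $t\to\infty$, $\mathscr L(tg)/t\to\max g-n^{-1}\sum g(X_i)$. This limit is positive unless $g$ equals a constant $c$ on the sample. In that case $J(g)=J(g,g-c)=0$, so $g=0$. Thus (1.1) is a strictly convex function on a finite dimensional space, and it tends to infinity along every ray. □

**EXAMPLE 2.1 (The side condition matters).** Let $m=d=1$ and let $\nu$ be uniform. Between successive observations put $u(x)=(x-X_{(i)})(x-X_{(i+1)})$. Then $u''$ is a constant plus point masses at the observations, so $u$ satisfies (2.1). Since $u$ attains its maximum at every observation, $\mathscr L(g+tu)$ decreases strictly in $t$ for every $g$, and no minimizer exists at $\lambda=0$. Thus $\nu$, which has no effect on the ideal density estimate, can have a drastic effect on the approximation.

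From now on A.1 is in force, and constants are added to $\hat g$ and $\hat g_n$ to make them log densities.

## 3. Interpolation on the sample

Place the origin at any given point of $\mathscr X$, magnify by $n^{1/d}$ and extend periodically to $\mathbb R^d$. The sample becomes a set $Z=\{x_j\}$ of *knots*, with $n$ knots in a period cube $Q$ of volume $n$. Put

$$g(x)=\hat g_n(n^{-1/d}x),\qquad y_j=g(x_j),\qquad \tau=n^r\lambda .$$

Let $B(x,t)$ denote an open ball and $B_t=B(0,t)$. Let $\|v\|_x$ be the norm of $v$ in $H^m(B(x,1))$; it controls the Hölder norm on that ball. The constants $C$ and $c$ may change from line to line. In deterministic statements about the knots they depend only on $m$ and $d$. Elsewhere they may also depend on $\sup|g_0|$, and $n$ is taken large.

Fix $\delta=1/\{4(m+1)d\}$. We shall choose $\varepsilon>0$ small and then $R_0$ large, depending on $m$ and $d$. Throughout, $R\ge R_0$ is a power of two and

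$$h=R^\varepsilon .$$

Exponents in factors $h^C$ never depend on $\varepsilon$, so these factors can be made smaller than any prescribed power of $R$.

Call $Z$ *regular at $R$* if, for every $x\in B_{10R}$:

- (a) $B(x,h)$ contains a knot;
- (b) $B(x,1)$ contains at most $h$ knots, and they are at least $e^{-h}$ apart;
- (c) $B(x,R^{\delta/4})$ contains at most $h$ disjoint pairs of knots at distance less than $R^{-\delta}$.

Let $\rho$ be the smallest $R$ such that $Z$ is regular at $R,2R,4R,\dots$. Let $\Omega_n$ be the event that all knots are at least $n^{-2/d}$ apart. Under A.2, $P(\Omega_n^c)\le C/n$.

**LEMMA 3.1.** *Under A.2, $P(\rho>R,\ \Omega_n)\le C\exp(-cR^\varepsilon)$ for every choice of origin. The same bound, without $\Omega_n$, holds for a Poisson process of fixed intensity on $\mathbb R^d$.*

PROOF. It suffices to examine $R^C$ fixed balls, with the radii halved or doubled, and then to sum over powers of two. A ball of radius $h/2$ is empty with probability at most $e^{-ch}$. A ball of radius 2 violates (b) with probability at most $Ce^{-ch}$, by binomial tail bounds and a count of pairs.

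Condition (c) is automatic on $\Omega_n$ if $R^\delta\ge n^{2/d}$. Otherwise a ball of radius $2R^{\delta/4}$ fits in a period cube. It then contains $k$ disjoint close pairs with probability at most $(CR^{d\delta/4}R^{-d\delta})^k\le e^{-k}$. □

The next lemma is a sampling inequality of the kind introduced by Duchon (1978).

**LEMMA 3.2.** *There is a $C_0$ with the following property. Let $B$ be a ball of radius $t\ge C_0h$, and suppose that $B(x,h)$ contains a knot for each $x\in B$. Then for $v\in H^m(B)$,*

$$\sup_B|v|+\sum_{k\le m}t^{k-d/2}\|\nabla^kv\|_{L^2(B)}\le C\{\bar v+t^{m-d/2}J_B(v)^{1/2}\},$$

*where $\bar v$ is the smaller of $\max_{x_j\in B}|v(x_j)|$ and $(h/t)^d\sum_{x_j\in B}|v(x_j)|$.*

PROOF. By the Poincaré and Sobolev inequalities, there is a polynomial $q$ of degree less than $m$ such that $v-q$ satisfies the bound without $\bar v$. Choose one knot in each member of a maximal family of disjoint balls of radius $h$ in $B$. We have $|q|\ge\frac12\sup_B|q|$ on some ball of radius $ct$ in $B$, and for large $C_0$ that ball holds a fixed proportion of the chosen knots. So $\sup_B|q|$ is at most $C$ times the mean of $|q|$ over the chosen knots, which is at most $C\bar v+\sup_B|v-q|$. The derivatives of $q$ are controlled by its supremum. □

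Suppose that (a) holds for all large $R$. By Lemma 3.2, $J$ is a Hilbert square norm on the functions $w$ that vanish on $Z$ and have $J(w)<\infty$. So for each compactly supported $\phi\in H^m(\mathbb R^d)$ there is a unique function $I\phi$ of least $J$ that agrees with $\phi$ on $Z$. It is linear in the values $\phi(x_j)$, and $J(I\phi,w)=0$ for all such $w$.

The proof of the next lemma is the argument of Matveev (1992); see also Hangelbroek, Narcowich and Ward (2010).

**LEMMA 3.3.** *Suppose that (a) holds at $R$ and that $\phi$ is supported in $K\subset B_{4R}$. Then for $x\in B_{4R}$,*

$$\|I\phi-\phi\|_x\le h^CJ(\phi)^{1/2}\exp\{-c\operatorname{dist}(x,K)/h\}.$$

PROOF. The function $w=I\phi-\phi$ vanishes on $Z$, and $J(w)\le J(\phi)$. Put $A(t)=J_{B(x,t)}(w)$. Lemma 3.2 gives $\|w\|_x\le h^CA(C_0h)^{1/2}$.

For $t+h\le\operatorname{dist}(x,K)/2$, take a cutoff $\zeta$ equal to 1 on $B(x,t)$ and 0 outside $B(x,t+h)$, with $|\nabla^k\zeta|\le Ch^{-k}$. Then $J(w,\zeta w)=J(I\phi,\zeta w)=0$. Expand this by Leibniz's rule, and apply Lemma 3.2 on balls of radius $C_0h$ that cover the shell with bounded overlap. With $C_1=C_0+1$, this gives

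$$A(t-C_1h)\le C\{A(t+C_1h)-A(t-C_1h)\}.$$

Hence $A(t-C_1h)\le\frac{C}{C+1}A(t+C_1h)$, and iteration proves the lemma. □

Let $d_{jk}$ be the distance from $x_j$ to its $k$th nearest knot, and put

$$D_j=\prod_{k=1}^m\max(1,d_{jk}^{-1}).$$

Take a smooth $\omega$ supported in $B_1$ with $\omega(0)=1$, and define

$$\phi_j(x)=\omega\Big(\frac{x-x_j}{\min(1,d_{jm})}\Big)\prod_i\frac{\langle x-x_i,\,x_j-x_i\rangle}{|x_j-x_i|^2}.$$

The product is over those of the $m-1$ nearest knots that lie within distance 1 of $x_j$. This function is 1 at $x_j$ and 0 at the other knots, and its derivatives up to order $m$ are bounded by $CD_j$. By Lemma 3.3 and (b), the cardinal functions $\chi_j=I\phi_j$ satisfy, for $R\ge\rho$,

$$\|\chi_j\|_x\le h^CD_je^{-c|x-x_j|/h},\qquad D_j\le e^{mh},\qquad x,x_j\in B_{3R}.\tag{3.1}$$

Letting $R$ grow shows that each $I\phi$ decays faster than any power. The sum of its periodic translates is therefore a magnified member of $S_n$, as one checks with a partition of unity. Two consequences follow. First,

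$$g=\sum_jy_j\chi_j,\tag{3.2}$$

because members of $S_n$ are determined by their values at the knots. Second, we may differentiate (1.1) in the direction of the periodized $I\phi$. Since $J(g,I\phi-\phi)=0$, this yields the score equation

$$\tau J(g,\phi)+\int(I\phi)e^g=\sum_j\phi(x_j)\tag{3.3}$$

for every compactly supported $\phi\in H^m(\mathbb R^d)$.

## 4. A local bound for the approximation

We now bound $g$ in terms of $\rho$ alone. The idea has two parts. By (3.2), a spline can have a narrow spike only if its values at nearby knots are very large in absolute value, and the gain in log likelihood is logarithmic in those values. Large negative values, on the other hand, cost likelihood linearly. The descent through scales to a random minimal radius is borrowed from homogenization; see Avellaneda and Lin (1987) and Armstrong and Smart (2016).

**THEOREM 4.1.** *Under A.1, if $0\le\tau\le1$, then for every $R\ge\rho$:*

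$$\text{(i) } g\le R^{2\varepsilon}\text{ on }B_R;\qquad\text{(ii) } y_j\ge-R\text{ for }x_j\in B_R;\qquad\text{(iii) }\int_{B_R}e^g\le R^C.$$

PROOF. Since $g$ is bounded, (i) and (ii) hold for all large $R$. It is therefore enough to assume them at $2R,4R,\dots$ and to derive (i)–(iii) at $R$. In particular, $g\le2h^2$ and $|y_j|\le4R$ in $B_{4R}$.

At distances beyond $h^5$, the decay factors in Lemma 3.3 and (3.1) are at most $e^{-ch^4}$, and all competing factors below are at most $e^{Ch^2}$. Outside $B_{3R}$ we use the same bounds at a power of two comparable to the distance from the origin. So in each sum or integral below, the terms involving distances beyond $h^5$ total at most $e^{-h^3}$. We call them negligible. For example, (3.2) gives

$$\|g\|_x\le h^C\sum_{|x_j-x|\le h^5}D_j|y_j|+e^{-h^3}\le e^{Ch},\qquad x\in B_{2R}.\tag{4.1}$$

*Step 1: the mass of a ball.* We claim that there is an $a=a(m,d)\ge5$ such that, for $x\in B_{3R/2}$ and $h^a\le L\le R^{3/4}$,

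$$\int_{B(x,L)}e^g\le h^C\big\{L^d+\tau L^{d/2-m}J_{B(x,h^4L)}(g)^{1/2}\big\}.\tag{4.2}$$

For $k\le3h^3$ put $M_k=\int_{B(x,kL)}e^g$. Take a cutoff $\zeta$ equal to 1 on $B(x,kL)$ and 0 outside $B(x,(k+1)L)$, with $J(\zeta)\le h^CL^{d-2m}\le h^C/L$. If $a$ is large, Lemma 3.3 gives $|I\zeta-\zeta|\le1/2$ on $B(x,(k+2)L)$, and the remainder is negligible.

Let $A$ be the right side of (4.2). Then (3.3) with $\phi=\zeta$ gives $M_k\le A+\frac12M_{k+2}$. Iterating $h^3$ times and using $M_k\le e^{Ch^2}$ proves (4.2).

Now let $x\in B_R$ and $L=h^a$. By (4.1) the mass in (4.2) is at most $e^{Ch}$. Also by (4.1), $g\ge g(x)-1$ on a ball of radius $e^{-Ch}$ about $x$. Hence $g(x)\le Ch\le h^2$, which is (i).

*Step 2: localizing the score equation.* Fix a knot $z\in B_R$, and put

$$\mathscr E(t)=\sum_{x_j\in B(z,t)}|y_j|+\tau J_{B(z,t)}(g).$$

By (4.1), $\mathscr E(R)\le e^{Ch}$. We shall prove that

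$$|g(z)|\le R,\qquad\mathscr E(h^{a+5})\le R^C.\tag{4.3}$$

The first inequality gives (ii). The second gives (iii) through (4.2), because the balls $B(z,h^a)$ cover $B_R$.

Let $0\le\eta\le1$ be smooth and supported in $B(z,T)$, with $1\le T\le R^{3/4}$. Put $w=I(\eta g)-\eta g$. Take $\phi=\eta g$ in (3.3), and use $ge^g\ge-1$ and $y_j\le4h^2-|y_j|$. This gives

$$\sum_j\eta(x_j)|y_j|+\tau J(g,\eta g)\le h^CT^d+\int|w|e^g.\tag{4.4}$$

The choice of $\eta$ depends on the size of $\tau$.

*Step 3: the case $\tau R\le R^\delta$.* Call a knot *bad* if another knot lies at distance less than $R^{-\delta}$. The other knots have $D_j\le R^{m\delta}$. If no bad knot lies within $h^5$ of $x\in B_{2R}$, then

$$\|g\|_x\le h^CR^{m\delta}\sum_{|x_j-x|\le h^5}|y_j|+e^{-h^3}\le h^CR^{1+m\delta}.\tag{4.5}$$

We make $\eta$ locally constant near the bad knots. Put $s=h^{a+5}$, and form the union of the open balls of radius $s$ about them. Each component that meets $B_{2R}$ has diameter at most $h^2s$. Otherwise it would contain $ch^2>h$ disjoint close pairs within a ball of radius $h^2s\le R^{\delta/4}$, contrary to (c).

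Put $L=h^3s$ and $W=R^{(2m+2)\delta}=R^{1/(2d)}$. For $1\le k\le h^2W$, let $U$ be the union of $B(z,(k+\frac12)L)$ and the components that meet it. Let $\eta$ be the indicator of $U$ mollified at radius 1, and let $\Sigma$ be the set of points within distance 1 of $\partial U$. The boundary $\partial U$ is at distance at least $s$ from every bad knot. All knots within $h^5$ of $\Sigma$ contribute to

$$\Delta_k=\mathscr E((k+1)L)-\mathscr E(kL).$$

The derivatives of $\eta$ are bounded and vanish off $\Sigma$. Multiplying the two bounds in (4.5) gives $\|g\|^2_{H^m(\Sigma)}\le h^CR^{1+2m\delta}\Delta_k+1$. Hence

$$\tau J(g,\eta g)\ge\tau J_{B(z,kL)}(g)-h^CR^{(2m+1)\delta}\Delta_k-C.$$

Next, by (3.2),

$$w(x)=\sum_jy_j\{\eta(x_j)-\eta(x)\}\chi_j(x).$$

In the nonzero terms that are not negligible, $x_j$ lies within $h^5$ of both $x$ and $\Sigma$. For such $j$ we have $|\chi_j(x)|\le h^CR^{m\delta}$. By (4.2) at radius $h^a$ and (4.5), the mass of $B(x_j,h^5)$ is at most $h^C(1+\tau R^{1+m\delta})\le h^CR^{(m+1)\delta}$. Therefore

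$$\int|w|e^g\le h^CR^{(2m+1)\delta}\Delta_k+1.$$

Insert both bounds in (4.4). With $A=h^CR^{1/2}$, we obtain $\mathscr E(kL)\le A+W\Delta_k$, that is,

$$\mathscr E(kL)-A\le\frac W{W+1}\{\mathscr E((k+1)L)-A\}.$$

Iteration over $k\le h^2W$ gives $\mathscr E(L)\le A+e^{-ch^2}e^{Ch}\le R$. This proves (4.3).

*Step 4: the case $\tau R>R^\delta$.* Put $\ell=(\tau R)^{1/(2m)}$. Then $R^{\delta/(2m)}\le\ell\le R^{1/2}$, so $\ell$ dominates the powers of $h$ that occur. Put $L=h^d\ell$. For $k\le3h^3$, let $\eta$ equal 1 on $B(z,kL)$ and 0 outside $B(z,(k+1)L)$, with $|\nabla^i\eta|\le CL^{-i}$. Write $\mathscr E^+=\mathscr E((k+2)L)$.

Apply Lemma 3.2 on balls $B$ of radius $\ell$ that cover the support of $\eta$ with bounded overlap. On each of them $\bar g^2\le4R(h/\ell)^d\sum_B|y_j|$. Since $R=\ell^{2m}/\tau$,

$$\tau\ell^{2(i-m)}\int_{\operatorname{supp}\eta}|\nabla^ig|^2\le Ch^d\mathscr E^+,\qquad i\le m.$$

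Leibniz's rule then gives $\tau\int|\nabla^m(\eta g)-\eta\nabla^mg|^2\le Ch^{-d}\mathscr E^+$. It follows that

$$\tau J(g,\eta g)\ge\tau J_{B(z,kL)}(g)-\tfrac14\mathscr E^+,\qquad\tau J(\eta g)\le2\mathscr E^+.$$

By Lemma 3.3, $|w|\le h^C(\mathscr E^+/\tau)^{1/2}$ within $h^5$ of the support of $\eta$, and the remainder is negligible. Cover that region by $h^C$ balls of radius $h^{-4}\ell$. By (4.2) its mass is at most $h^C\{\ell^d+\ell^{-1/2}(\tau\mathscr E^+)^{1/2}\}$. Hence

$$\int|w|e^g\le h^C\big\{\ell^d(\mathscr E^+/\tau)^{1/2}+\ell^{-1/2}\mathscr E^+\big\}+1\le\tfrac14\mathscr E^++h^C\ell^{2d}/\tau .$$

Now $\ell^{2d}/\tau=R\ell^{2d-2m}\le R\ell^{d-1}$, so (4.4) yields

$$\mathscr E(kL)\le\tfrac12\mathscr E((k+2)L)+h^CR\ell^{d-1}.$$

Iterating $h^3$ times gives $\mathscr E(L)\le h^CR\ell^{d-1}$. Finally, Lemma 3.2 on $B(z,\ell)$ gives

$$|g(z)|\le h^C\big\{\ell^{-d}\mathscr E(L)+(R\ell^{-d}\mathscr E(L))^{1/2}\big\}\le h^CR\ell^{-1/2}\le R.$$

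This proves (4.3) and the theorem. □

Note that (4.1) is now established for every $R\ge\rho$.

## 5. The uniform bound on the loss

Theorem 4.1 bounds $g$ from below only at the knots. Between them a spline can dip very low, and $\mathrm{KL}(g_0,\hat g_n)$ is sensitive to the dips. For $d\ge2$, (3.1) is enough to control them. For $d=1$, $D_j$ has infinite mean, and we must use the fact that $g$ is bounded above everywhere.

**LEMMA 5.1.** *Let $m\ge2$ and $N=2m(m+1)$. There is a $\gamma=\gamma(m)>0$ with the following property. Let $K\ge1$, and let $t_{-N}<\dots<t_{N+1}$ lie in $[-K,K]$, with at most $m$ gaps shorter than $1/K$. Let $v$ be a spline of degree $2m-1$ with simple knots $t_i$. If $v\ge0$ on $[t_{-N},t_{N+1}]$ and $v(t_i)\le1$ for all $i$, then $v\le CK^\gamma$ on $[t_0,t_1]$.*

PROOF. Let $F(K)$ be the best possible bound. If $F$ is finite, then it is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function on a half-line grows at most polynomially at infinity [Bochnak, Coste and Roy (1998), Proposition 2.6.1]. Since $F$ is nondecreasing, it remains to prove that it is finite.

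Suppose that $F(K)=\infty$. Take a sequence of splines whose maxima on $[t_0,t_1]$ tend to infinity, whose knots converge, and whose short gaps have the same indices. On each side of $[t_0,t_1]$ there are $2m$ successive long gaps. Restrict to an interval containing $[t_0,t_1]$ that begins and ends with such a run, and divide each spline by the largest absolute value of its B-spline coefficients there.

Put $p=2m-1$, and call the multiplicity of a limiting knot, minus one, its *excess*. The total excess is at most $m$. So interior multiplicities are at most $m+1\le p$, and the B-splines converge uniformly. A subsequence converges to a continuous spline $u\ge0$ which is not identically zero but vanishes at every knot.

Let $[\alpha,\beta]$ be a maximal union of successive knot intervals on none of which $u$ vanishes identically. Suppose that it comprises $b\ge1$ intervals and contains total excess $e$. We use the zero count for splines [Schumaker (2007), Theorem 4.53]: the number of zeros is at most the degree plus the total multiplicity of the interior knots, where an interior zero without sign change counts at least twice.

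Each of $\alpha,\beta$ counts at least once. If $u$ joins the zero function there, at a knot of excess $e'$, then that endpoint counts at least $p-e'$ times. Let $k\in\{0,1,2\}$ be the number of endpoints of the latter kind. The count gives

$$b+(k-1)(p-1)\le e\le m.$$

If $k=2$, this contradicts $p>m$. If $k=0$, then $[\alpha,\beta]$ is the whole interval, so $b\ge4m$, again a contradiction. If $k=1$, then $b\le e\le m$, so $[\alpha,\beta]$ lies within the first or last $m$ gaps. There $e=0$, which contradicts $b\ge1$. □

**LEMMA 5.2.** *Under A.1 and A.2, there is a $q>1$ such that $E[\sup_{\tau\le1}|g(0)|^q;\ \Omega_n]\le C$ for every choice of origin.*

PROOF. We shall find variables $V_R$, free of $\tau$, such that $|g(0)|\le\rho^CV_\rho$ and $EV_R^p\le CR^C$ for some $p>1$. The lemma then follows for $1<q<p$, by splitting according to the value of $\rho$ and using Hölder's inequality and Lemma 3.1.

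By (4.1) and Theorem 4.1,

$$|g(0)|\le\rho^C\max_{x_j\in B_\rho}D_j.\tag{5.1}$$

We have $D_j\le\prod_{i\ne j}\max(1,|x_i-x_j|^{-1})$. For $p<d$, the conditional mean of $D_j^p$ given $x_j$ is thus at most $(1+C_p/n)^n$, and so

$$E\max_{x_j\in B_R}D_j^p\le C_pR^d,\qquad0<p<d.\tag{5.2}$$

This settles the case $d\ge2$. If $d=m=1$, then $g$ is piecewise linear and $|g(0)|\le\rho$.

Let $d=1$ and $m\ge2$, so that $g$ is a spline of degree $2m-1$. Let $\sigma_1\le\dots\le\sigma_{m+1}$ be the shortest gaps in $B_{2R}$, truncated at 1, with periodic copies counted once. Each of the $m$ nearest neighbors of $x_j$ is at least as far away as the length of the last gap on the way to it, and these gaps are distinct. So at $R=\rho$, (5.1) gives

$$|g(0)|\le R^C(\sigma_1\cdots\sigma_m)^{-1}.$$

By Theorem 4.1, Lemma 5.1 applies to $v=(R-g)/(2R)$ with $K=R/\sigma_{m+1}$. It gives $|g(0)|\le R^C\sigma_{m+1}^{-\gamma}$. A weighted geometric mean of the two bounds shows that we may take

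$$V_R=(\sigma_1\cdots\sigma_{m+1})^{-\gamma/(1+\gamma)}.$$

It remains to see that $E(\sigma_1\cdots\sigma_{m+1})^{-\theta}\le C_\theta R^{m+1}$ for $0<\theta<1$. The variable is at most a sum over forests on the sample points in $B_{2R}$ with at most $m+1$ edges, where an edge has weight $|x_i-x_j|^{-\theta}1\{|x_i-x_j|<1\}$. Integrating from the leaves, each tree contributes a factor of at most $C_\theta R$. □

We can now prove (1.2).

**THEOREM 5.1.** *Under A.1 and A.2, $\sup_{\lambda\ge0}\mathrm{SKL}(g_0,\hat g_n)=O_p(1)$.*

PROOF. By A.2, it suffices to show that $\int_Q(ge^g+|g|)=O_p(n)$ uniformly in $\tau$. Differentiating (1.1) in the direction of $\hat g_n$ gives

$$\tau J_Q(g)+\int_Qge^g=\sum_{x_j\in Q}y_j.\tag{5.3}$$

For $\tau\le1$, average Lemma 5.2 over the origin to bound $\int_Q|g|$. By Theorem 4.1, $\sum_{x_j\in B_1}|y_j|\le\rho^C$. Averaging this over the origin bounds the right side of (5.3).

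Now let $\tau\ge1$, and let $f$ be the magnified $f_0$. Call a cube $Q'$ *balanced* if

$$\Big|\sum_{x_j\in Q'}q(x_j)-\int_{Q'}qf\Big|\le\frac12\int_{Q'}|q|f$$

for all polynomials $q$ of degree less than $m$. By Bernstein's inequality applied to a basis, a cube of side $t$ is unbalanced with probability at most $C\exp(-ct^d)$. In particular, $Q$ is balanced with probability tending to one. Taking $q=1$ shows that a balanced cube has side at least $c$.

Starting from $Q$, split a cube into its $2^d$ children whenever all of them are balanced. This ends in a partition into balanced cubes, each with an unbalanced child. The partition does not depend on $\tau$, and its side lengths satisfy

$$E\sum t^{2m+d}\le C\sum_{t=2^{-k}n^{1/d}\ge c}nt^{2m}e^{-ct^d}\le Cn.$$

On a cube $Q'$ of the partition, $g$ is uniformly within $Ct^{m-d/2}J_{Q'}(g)^{1/2}$ of a polynomial of degree less than $m$. Hence

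$$\sum_{x_j\in Q'}y_j\le\int_{Q'}\big(g+\tfrac12|g|\big)f+J_{Q'}(g)+Ct^{2m+d}.$$

Sum over the partition and use (5.3) with $\tau\ge1$. This gives

$$\int_Q\big\{ge^g-(g+\tfrac12|g|)f\big\}\le C\sum t^{2m+d}=O_p(n).$$

The integrand is at least $c(|g|e^g+|g|)-C$, which finishes the proof. □

## 6. The limit of the loss

Near a typical point the magnified sample looks like a Poisson process. We show that the unpenalized score equations have only one stationary solution of moderate growth on that process. The loss is then identified by local weak convergence, in the manner of Aldous and Steele (2004) and Penrose and Yukich (2003).

Let $Z$ be a Poisson process of unit intensity on $\mathbb R^d$. Call a continuous random function $G$ a *stationary fit* if the law of $(Z,G)$ is translation invariant,

$$G=\sum_jG(x_j)\chi_j,\qquad\int\chi_je^G=1\quad\text{for all }j,\tag{6.1}$$

and, for some constant $C$ and some variable $\rho'$ with all moments finite,

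$$\max_{x_j\in B_t}|G(x_j)|+\int_{B_t}e^G\le(\rho'+t)^C\quad\text{for all }t\ge1.$$

The existence of a stationary fit will come out of the proof of Theorem 6.1.

**LEMMA 6.1.** *There is a measurable function $\Gamma$, depending only on $m$ and $d$, such that every stationary fit has $G(0)=\Gamma(Z)$ almost surely. No stationary fit has $G(0)=0$ almost surely.*

PROOF. Couple two stationary fits $G$ and $G'$ so that they are conditionally independent given $Z$. The triple is again stationary. Put

$$F=(G-G')(e^G-e^{G'})\ge0,\qquad u_j=G(x_j)-G'(x_j).$$

By (6.1), $\int\chi_j(e^G-e^{G'})=0$, and therefore

$$\int_{B_T}F=\sum_ju_j\int\{1_{B_T}(x)-1_{B_T}(x_j)\}\chi_j(e^G-e^{G'})\,dx.$$

Only pairs $x,x_j$ on opposite sides of $\partial B_T$ contribute. The knots in a unit lattice cube at distance $s$ from $\partial B_T$ contribute at most $(1+s)^{-4d}$ times a translate of

$$\Xi=\sum_{x_j\in[0,1)^d}|u_j|\int(1+|x-x_j|)^{4d}|\chi_j|(e^G+e^{G'})\,dx.$$

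By (3.1), $\Xi\le C(\rho+\rho')^C\max_{B_\rho}D_j$, where $\rho'$ serves for both fits. The bound (5.2) holds for the Poisson process too. So $E\Xi^p<\infty$ for $p=1-1/(2d)$. Since $p<1$, subadditivity gives

$$E\Big(\int_{B_T}F\Big)^p\le CT^{d-1}.$$

As $dp>d-1$, the average of $F$ over $B_T$ tends to 0 in probability. By stationarity $E\min\{F(0),1\}=0$, so $G=G'$ almost surely. Two conditionally independent copies can coincide only if they are a function of $Z$. This proves the first claim.

If $G(0)=0$ almost surely, then $G\equiv0$ and $\int\chi_j=1$ for all $j$. Fix a smooth, compactly supported $\phi\ge0$ equal to 1 on $B_1$. Then $\sum\phi(x_j)=\int I\phi$ almost surely. Write $Z$ as the union of two independent Poisson processes of intensity $1/2$. Lemma 3.3 uses only condition (a), so $\int|I\phi|$ is bounded by a finite function of the first process. With positive probability the second process puts more knots than this bound in $B_1$, a contradiction. □

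We write $\Gamma$ also for the random variable $\Gamma(Z)$.

**THEOREM 6.1.** *Assume A.1 and A.2, and let $\lambda=\lambda_n\ge0$ satisfy $n\lambda^{1/r}\to0$. Let $b$ be bounded and measurable, and let $\Psi$ be continuous with $|\Psi(t)|\le C(1+|t|)(1+e^t)$. Then $E|\Psi(\Gamma)|<\infty$, and*

$$\int_{\mathscr X}b\,\Psi(\hat g_n-g_0)\to E\Psi(\Gamma)\int_{\mathscr X}b\quad\text{in probability}.\tag{6.2}$$

*In particular, (1.3) holds with $\kappa=-E\Gamma$ and $\kappa'=E(\Gamma e^\Gamma)$. Both constants are finite and positive.*

PROOF. Place the origin at a uniform point $U$ of $\mathscr X$, independent of the sample, and consider $(f_0(U),b(U),Z,g,\rho)$. Use vague convergence for $Z$ and locally uniform convergence for $g$. By Lemma 3.1 and (4.1), the sequence is tight.

Let $(\theta,\beta,Z^*,G^*,\rho^*)$ be a subsequential limit. The Poisson limit theorem applies at Lebesgue points of $f_0$, so given $(\theta,\beta)$, $Z^*$ is Poisson with intensity $\theta$. Shifting the magnified origin by $x$ moves $U$ by $n^{-1/d}x$. This preserves the law of $U$ and changes $f_0(U)$ and $b(U)$ by $o_p(1)$. So $(Z^*,G^*)$ is stationary given $(\theta,\beta)$. Also $\rho^*$ has all moments, and the bounds of Theorem 4.1 pass to the limit.

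To verify (6.1), realize the convergence almost surely, and follow a knot converging to $x_j\in Z^*$. By (3.1) its cardinal functions are bounded in $H^m(\mathbb R^d)$, with uniformly rapid decay. Any weak limit $\chi$ has the same values on $Z^*$ as the cardinal function $\chi_j$ of $Z^*$.

Let $w$ be compactly supported and vanish on $Z^*$. Subtracting finitely many bumps, with heights tending to zero, makes it vanish on the approximating knots. Hence $J(\chi,w)=0$. Applying this to cutoffs of $\chi-\chi_j$ shows that $\chi=\chi_j$.

We may now pass to the limit in (3.2), and in (3.3) with $\phi=\phi_j$. The tails are controlled by (3.1) and Theorem 4.1. The term $\tau J(g,\phi_j)$ tends to 0 because $\tau\to0$. Thus (6.1) holds for $(Z^*,G^*)$.

Interpolation commutes with dilation. So $G^*(\theta^{-1/d}\,\cdot)-\log\theta$ is a stationary fit for $\theta^{1/d}Z^*$, which is a unit Poisson process independent of $(\theta,\beta)$. By Lemma 6.1,

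$$G^*(0)-\log\theta=\Gamma(\theta^{1/d}Z^*).$$

Repeat the argument with two independent origins. The two limiting unit Poisson processes are independent, and hence so are the two values of $\Gamma$. For bounded $\Psi$, the first two moments of the left side of (6.2) therefore converge to those of the constant on the right. This proves (6.2) for bounded $\Psi$.

For general $\Psi$, truncation applies once $|g(0)|$ and $g_+(0)e^{g(0)}$ are shown to be uniformly integrable on $\Omega_n$. The first is covered by Lemma 5.2. For the second, $U$ is uniform, so Theorem 4.1 gives

$$E[g_+(0)^2e^{g(0)};\Omega_n]=|B_1|^{-1}E\Big[\int_{B_1}g_+^2e^g;\Omega_n\Big]\le CE[\rho^C;\Omega_n]\le C.$$

Finally take $b=f_0$. The choices $\Psi(t)=-t$ and $\Psi(t)=te^t$ give (1.3), and $\Psi(t)=e^t$ gives $Ee^\Gamma=1$. Since $\Gamma$ is not almost surely zero, Jensen's inequality gives $\kappa>0$ and $\kappa'>0$. □

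At $\lambda=0$, (5.3) and (6.2) also identify the maximized log likelihood:

$$\frac1n\sum_i\hat g_n(X_i)\to\int f_0\log f_0+\kappa'\quad\text{in probability}.$$

**EXAMPLE 6.1 (Linear splines).** Let $m=d=1$, let $f_0$ be uniform, and let $s_j$ be the magnified gaps. The histogram with height $1/s_j$ on the $j$th gap integrates each cardinal function to 1. By Jensen's inequality, $\sum y_j\le-\sum\log s_j$.

For a lower bound, let $v$ be the linear spline with values $-\log\{(s_{j-1}+s_j)/2\}$. By the trapezoidal bound for convex functions, $\int_Qe^v\le n$, so $\sum y_j\ge\sum v(x_j)$. The gaps are asymptotically independent standard exponentials. With $\gamma_E$ denoting Euler's constant, it follows that

$$0.27<\gamma_E+\log2-1\le\kappa'\le\gamma_E<0.58.$$

## 7. The divergence of the ideal estimator

The ideal estimator is free to form spikes, and in the range of Theorem 6.1 its loss diverges.

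**THEOREM 7.1.** *Assume A.2, and let $\lambda=\lambda_n>0$ satisfy $n\lambda^{1/r}\to0$. With probability tending to one,*

$$\mathrm{SKL}(g_0,\hat g)\ge\log(n^{-1}\lambda^{-1/r})-C.$$

PROOF. In this proof $g$ is the magnified $\hat g$, and sums and integrals extend over one period. For every periodic $\phi\in H^m$,

$$\tau J(g,\phi)+\int\phi e^g=\sum\phi(x_j).\tag{7.1}$$

Put $H=\log(n^{-1}\lambda^{-1/r})=r^{-1}\log(1/\tau)$, which tends to infinity. We may suppose that $\mathrm{SKL}(g_0,\hat g)\le H$. Then $\int|g|\le CHn$.

We first bound $u=J(g)/n$. Put $a_j=\int_{B(x_j,1)}(e^g+|g|+|\nabla^mg|^2)$. On this ball $g$ has Hölder norm at most $C(1+a_j)$ and $e^g$ has integral at most $a_j$. Hence $g(x_j)\le C+C\log(1+a_j)$.

Let $N_j$ be the number of knots in $B(x_j,2)$. Then $n^{-1}\sum N_j=O_p(1)$ and $n^{-1}\sum a_j/N_j\le CH+u$. Take $\phi=g$ in (7.1). Using $\int ge^g\ge0$, $1+a_j\le N_j(1+a_j/N_j)$ and Jensen's inequality, we get

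$$\tau u\le\frac1n\sum g(x_j)\le O_p(1)+C\log(CH+u)\le O_p(1)+CH+C\log(1+\tau u).$$

So $\tau u\le CH$, except on an event of vanishing probability.

Now put $s=e^{-H/d}=\tau^{1/(2m)}$. Let $\phi$ be $H$ times the indicator of $\bigcup B(x_j,s)$, mollified at radius $s$. Then $\phi(x_j)=H$, $\int e^\phi\le Cn$ and $\tau J(\phi)\le CnH^2e^{-H}$. By (7.1) and Cauchy–Schwarz, $n^{-1}\int\phi e^g\ge H-1$ for large $n$. Jensen's inequality gives

$$\frac1n\int ge^g\ge\frac1n\int\phi e^g-\log\Big(\frac1n\int e^\phi\Big)\ge H-C.$$

Since $g_0$ is bounded, $\mathrm{KL}(\hat g,g_0)\ge H-C$. □

## 8. Discussion

The results do not recommend dropping the penalty: $\kappa$ and $\kappa'$ are positive, so smoothing is needed for consistency. They separate two roles that the penalty plays for the ideal estimator, reducing the variance and preventing degeneracy. For the approximation studied here, the space $S_n$ takes over the second role. Theorem 5.1 is uniform in $\lambda$, so it covers every data-driven choice.

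The torus was used to avoid boundary effects in the decay of the cardinal functions. We have not treated bounded domains or tensor product penalties. Example 2.1 shows that Assumption A.1 cannot simply be deleted, but we do not know which other side conditions give a bounded loss when $m\ge2$. The constants $\kappa$ and $\kappa'$ are characterized by (6.1); we have no closed form for them.
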